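\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mk}{\leftrightarrow}
\newcommand{\dm}{\delta_{\max}}

\begin{document}
\title{Source-Channel Separation for Distortion Perception Coding: The Exact Worst-Case Cost in Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tian, Chen and Narayanan proved that source-channel separation is optimal under a block-level perception constraint if common randomness is unlimited and the perception measure is sub-decomposable and Lipschitz in total variation. We strengthen this theorem in two directions, in the same setting of finite-alphabet memoryless sources and channels with additive distortion. First, with fixed-length source codes, separation is optimal for every perception measure once the common randomness exceeds an explicit finite rate. With variable-length codes, sub-decomposability alone is enough. Second, for every channel of positive capacity and every finite common randomness rate, we determine exactly the resources that source codes need in order to match joint codes for all sources, distortion measures and perception measures. The worst-case additional common randomness per channel use is a single-letter constant of the channel. It can be strictly smaller than the randomness needed to simulate the channel, and it vanishes only if a single channel use attains capacity with zero error. We also remove the regularity assumptions from the separation theorem for per-symbol perception.
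\end{abstract}

\section{Introduction}

Under an additive distortion measure, a memoryless channel is worth exactly as much as a noiseless link of the same capacity \cite{shannon}. Whether this remains true under a perception constraint \cite{blau}, which restricts the distribution of the reconstruction, depends on the randomness that the two terminals share. The role of this randomness in source coding is studied in \cite{saldi,wagner,chen}, and \cite{overview} is a recent survey.

For noisy channels, Qu \emph{et al.} \cite{qu} proved separation when common randomness is unlimited and the reconstruction has a prescribed i.i.d. law. They also showed that uncoded and hybrid schemes can beat separation when there is no common randomness. Tian, Chen and Narayanan \cite{tcn} extended the positive result to block-level (strong-sense) perception measures that are sub-decomposable and Lipschitz in total variation. More recently, \AA hlgren and G\"unl\"u \cite{ahlgren} proved separation for near-perfect realism with a secrecy constraint, at common randomness rates above the entropy of the reconstruction.

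Two questions remain. The first is which perception measures admit separation; the Lipschitz condition excludes the Kullback--Leibler divergence, for example. The second is how much separation can lose when common randomness is scarce. We answer both for finite alphabets. With fixed-length source codes and enough common randomness, no regularity of the perception measure is needed. At any common randomness rate $R_c$, the joint and separate coding regions satisfy
\[
\cJ'(R_c)\subseteq \cJ(R_c)\subseteq \cJ'(R_c+\kappa\Gamma),
\]
where $\kappa$ is the number of channel uses per source symbol and, for a channel of capacity $C>0$,
\begin{equation}\label{eq:Gamma}
\Gamma=\sup_{P_X}\ \min_{\substack{X\mk V\mk Y\\ I(X;V)\le C}} I(V;Y)-C .
\end{equation}
For every such channel, every $\kappa$ and every $R_c$, no smaller constant works for all sources, distortion measures and perception measures. These results do not require a characterization of either region for a given source, and we do not provide one.

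The closest result of the form \eqref{eq:Gamma} is the reverse Shannon theorem with limited randomness \cite{cuff}, \cite[Theorem 1(f)]{bennett}, which has $I(X,Y;V)$ in place of $I(V;Y)$. Our direct proof borrows its type-by-type factorization of the channel, and combines it with the output-constrained code of Saldi, Linder and Y\"uksel \cite{saldi}. We show that the resulting constant can be strictly smaller. The converse has to hold at every $\kappa$ and $R_c$. It uses a rarely active source, one part of which exploits the channel noise while another exhausts the common randomness. The second part is built from the universal channels studied in \cite{cubitt}. To treat arbitrary perception measures, for which time sharing is unavailable, we lower the rate of a code by a hypercontractivity argument \cite{ag} that leaves its output law unchanged.

Section \ref{sec:prelim} defines the regions. Sections \ref{sec:strong} and \ref{sec:weak} state the strong-sense and weak-sense results, Section \ref{sec:proofs} proves the theorems, and Section \ref{sec:conclusion} concludes. Two propositions are proved in the appendices.

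\section{Preliminaries and Problem Definitions}\label{sec:prelim}

\subsection{Notation and Preliminaries}

Logarithms are binary, $h$ is the binary entropy, and $[N]=\{1,\dots,N\}$. The information density is $\imath(A;B)=\log\frac{P_{A|B}(A|B)}{P_A(A)}$. We fix a memoryless channel $W=P_{Y|X}$ with finite alphabets and capacity $C$, and a mismatch factor $\kappa>0$.

A \emph{source model} consists of an i.i.d. source with law $P_S$ on a finite alphabet $\cS$, a distortion measure $\delta:\cS\times\cS\to[0,\dm]$, and a perception measure. The latter is any sequence of functions $d_n$ that map pairs of laws on $\cS^n$ to $[0,\infty]$ and satisfy $d_n(Q,Q)=0$. We write $\delta_n(s^n,\hat s^n)=\frac1n\sum_t\delta(s_t,\hat s_t)$. None of the following properties is assumed unless stated.

\begin{definition}
A perception measure is
\begin{itemize}
\item \emph{sub-decomposable} if $d_n(\otimes_iP_i,\otimes_iQ_i)\le\sum_i d_{n_i}(P_i,Q_i)$ whenever $P_i,Q_i$ are laws on $\cS^{n_i}$ and $\sum_i n_i=n$;
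\item \emph{Lipschitz} if $d_n(P,Q)\le d_n(P,Q')+nc\,d_{TV}(Q,Q')$ for some constant $c$;
\item \emph{faithful} if for every $\epsilon>0$ there is $\eta>0$ such that, for all $n$, any $Q$ with $d_n(P_S^n,Q)\le n\eta$ can be coupled with $P_S^n$ so that the two sequences differ in at most $n\epsilon$ positions on average.
\end{itemize}
\end{definition}

The first two properties are Assumptions 1 and 2 of \cite{tcn}. The third only describes the range of our counterexamples. It holds for perfect realism ($d_n=\infty$ unless the two laws agree), for $n\,d_{TV}$, and for the squared Wasserstein-2 distance when $\cS$ is a set of points in Euclidean space. By Marton's inequality \cite{marton}, it also holds for $D_{KL}(Q\|P_S^n)$.

\subsection{DP Joint Source-Channel Coding Achievable Regions}

Encoders and decoders may use private randomness. The common randomness $U$ is independent of $S^n$. The distortion-perception (DP) constraints are
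\begin{equation}\label{eq:DP}
\E\,\delta_n(S^n,\hat S^n)\le D,\qquad d_n(P_S^n,P_{\hat S^n})\le nP .
\end{equation}

\begin{definition}
A triple $(R_c,D,P)$ is achievable by joint coding if, for all large $n$, \eqref{eq:DP} is met by some encoder $P_{X^m|S^nU}$ and decoder $P_{\hat S^n|Y^mU}$, with $m=\lfloor\kappa n\rfloor$ uses of $W$ and with $U$ uniform on $[N]$, $\log N\le nR_c$. The region $\cJ(R_c)$ consists of the pairs $(D,P)$ for which $(R_c,D,P)$ is in the closure of the set of achievable triples.
\end{definition}

As in \cite{tcn}, $\cJ$ is the closure of the set of pairs achievable with an unrestricted $U$ on a Polish space, and $\hat\cJ$ is the corresponding region for constant $U$. Thus $\hat\cJ\subseteq\cJ(0)\subseteq\cJ(R_c)\subseteq\cJ$.

\subsection{RDP Coding and DP Separate Coding Regions}

\begin{definition}
A quadruple $(R,R_c,D,P)$ is achievable by source coding if, for all large $n$, \eqref{eq:DP} is met by some encoder $P_{Z|S^nU}$ and decoder $P_{\hat S^n|ZU}$, with $Z\in[M]$, $\log M\le nR$, and with $U$ uniform on $[N]$, $\log N\le nR_c$. The closure of this set is the fixed-length rate-distortion-perception (RDP) region $\cF$. The separate coding region is
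\[
\cJ'(R_c)=\{(D,P):(\kappa C,R_c,D,P)\in\cF\}.
\]
\end{definition}

In \cite{tcn}, source codes have unrestricted $U$ and the rate constraint $H(Z|U)\le nR$. The separate coding region there is the section at $R=\kappa C$ of the closure of the set of triples $(R,D,P)$ so achievable. We denote this variable-length region by $\cJ'_v$. The main theorem of \cite{tcn} says that $\cJ=\cJ'_v$ for sub-decomposable Lipschitz measures.

\section{Coding under the Strong-Sense Perception Requirement}\label{sec:strong}

\subsection{Separation: Common Randomness Sufficient}

\begin{theorem}\label{thm:sep}
The following hold for every source model.
\begin{enumerate}
\item $\cJ'(R_c)\subseteq\cJ(R_c)$ for all $R_c\ge0$.
\item $\cJ'(R_c)=\cJ(R_c)=\cJ$ for all $R_c\ge\max\{0,\log|\cS|-\kappa C\}$.
\item If the perception measure is sub-decomposable, then $\cJ=\cJ'_v$.
\end{enumerate}
\end{theorem}

Part 3 is the theorem of \cite{tcn} without the Lipschitz assumption, so it covers the Kullback--Leibler and R\'enyi divergences. Part 2 dispenses with both assumptions. In the scheme behind part 1, the source decoder ends with a randomized correction of its own output. This correction depends on the error statistics of the channel code, and it changes the output with vanishing probability.

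The assumption that remains in part 3 is caused by variable-length coding, and it cannot simply be dropped.

\begin{prop}\label{prop:var}
If $\kappa C=1/2$, there is a source model with a Lipschitz perception measure for which $\cJ\ne\cJ'_v$.
\end{prop}

\subsection{The Cost of Separation: Common Randomness Limited}

For $(X,Y)\sim P_XW$ and $r\ge0$, define
\begin{equation}
\phi_{P_X}(r)=\min\{I(V;Y): X\mk V\mk Y,\ I(X;V)\le r\},\qquad
\Phi(r)=\sup_{P_X}\phi_{P_X}(r),
\end{equation}
with $\min\emptyset=\infty$. By the support lemma \cite{ck}, $V$ needs at most $|\mathcal X||\mathcal Y|+2$ values. Hence the minimum is attained when finite, and $\phi_{P_X}$ is nonincreasing and lower semicontinuous. Data processing and the choice $V=Y$ show that $\Phi(r)$ is finite exactly when $r\ge C$. Our main result is the following.

\begin{theorem}\label{thm:cost}
Let $C>0$ and $R,R_c,R_c'\in[0,\infty)$. The implication
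\[
(D,P)\in\cJ(R_c)\ \Longrightarrow\ (R,R_c',D,P)\in\cF
\]
holds for every source model if and only if
\begin{equation}\label{eq:cond}
R+R_c'\ \ge\ R_c+\kappa\,\Phi(R/\kappa).
\end{equation}
If \eqref{eq:cond} fails, there are $P_S$, $\delta$ and $D$ such that the implication fails at $(D,0)$ for every faithful perception measure. One can take $\delta(s,s)=0$ and $1\le\delta(s,\hat s)\le2$ for $s\ne\hat s$. When $R_c=0$, one can also take $(D,0)\in\hat\cJ$.
\end{theorem}

Note that $\Gamma=\Phi(C)-C$. Setting $R=\kappa C$, or $R_c'=R_c$, gives the cost of separation in each resource.

\begin{corollary}\label{cor}
Let $C>0$ and $0\le R_c<\infty$.
\begin{enumerate}
\item $\cJ(R_c)\subseteq\cJ'(R_c')$ for every source model if and only if $R_c'\ge R_c+\kappa\Gamma$. In particular, $\cJ(R_c)=\cJ'(R_c)$ for every source model if and only if $\Gamma=0$.
\item With no additional common randomness, the least rate $R$ at which source coding matches joint coding for every source model is $\kappa C^\sharp$, where
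\[
C^\sharp=\sup_{P_X}\ \min_{X\mk V\mk Y}\max\{I(X;V),I(V;Y)\}.
\]
\end{enumerate}
\end{corollary}

The worst-case cost therefore does not decrease as $R_c$ grows. This is consistent with Theorem \ref{thm:sep}, because the alphabets of the worst sources grow with $R_c$.

Let $\Gamma_{\rm sim}$ be defined by \eqref{eq:Gamma} with $I(X,Y;V)$ in place of $I(V;Y)$. By \cite[Theorem 1(f)]{bennett}, this is the least common randomness rate with which a noiseless link of rate $C$ simulates $W$ on arbitrary inputs.

\begin{prop}\label{prop:gamma}
The constant $\Gamma$ has the following properties.
\begin{enumerate}
\item $0\le\Gamma\le\max_{P_X}H(Y)-C$, so $\Gamma=0$ for deterministic channels. For the binary symmetric channel with crossover probability $p<1/2$, and for the binary erasure channel with erasure probability $p<1$, $\Gamma=h(p)$.
\item If $\Gamma=0$, then $2^C$ is an integer and there are $2^C$ inputs with pairwise disjoint output supports.
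\item For the Z-channel with $W(0|0)=1$ and $W(1|1)=1/2$, the capacity-achieving input does not attain the supremum in \eqref{eq:Gamma}, and $\Gamma<\Gamma_{\rm sim}$.
\end{enumerate}
\end{prop}

The counterexample to separation in \cite{qu,tcn} has a binary symmetric channel, $\kappa=1$ and no common randomness. By Corollary \ref{cor} and part 2, a counterexample exists at every $\kappa$ and every finite $R_c$, over every channel whose capacity cannot be attained with zero error in a single use.

\section{Coding under the Weak-Sense Perception Requirement}\label{sec:weak}

The weak-sense constraint is the case $d_n(P_{S^n},P_{\hat S^n})=\sum_t d_1(P_{S_t},P_{\hat S_t})$, and we mark its regions with a subscript $w$. Let $\mathcal Q$ be the set of real triples $(R,D,P)$ such that some $P_{\hat S|S}$ satisfies $I(S;\hat S)\le R$, $\E\delta(S,\hat S)\le D$ and $d_1(P_S,P_{\hat S})\le P$.

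\begin{theorem}\label{thm:weak}
For every $d_1$ and every $R_c\ge0$,
\[
\cJ_w=\hat\cJ_w=\cJ'_w(R_c)=\cJ^*_w\triangleq\{(D,P):(\kappa C,D,P)\in\overline{\rm conv}\,\mathcal Q\}.
\]
\end{theorem}

For convex Lipschitz $d_1$, the set $\mathcal Q$ is already closed and convex, and this is the region found in \cite{chen} and \cite[Theorem 3]{tcn}.

\section{Proofs of Main Theorems}\label{sec:proofs}

\subsection{Three Lemmas}

By maximal coupling, a decoder whose output has law $Q'$ can give it exactly the law $Q$ by altering it with probability $d_{TV}(Q,Q')$. We call this a \emph{correction}. The first lemma is a one-shot form of the scheme in \cite{saldi,wagner}, which rests on soft covering \cite{cuff}.

\begin{lemma}\label{lem:code}
Let $A\mk V\mk B$ be finite random variables, and let $\psi$ be a cost with values in $[0,\psi_{\max}]$. For positive integers $M,N$ and $\gamma>0$, put
\[
e_1=\Pr(\imath(A;V)>\log M-\gamma)+2^{-\gamma/2},\qquad
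e_2=\Pr(\imath(B;V)>\log (MN)-\gamma)+2^{-\gamma/2}.
\]
There is a source code for $A$, with $M$ messages and $U$ uniform on $[N]$, whose output $\hat B$ has exactly the law $P_B$ and satisfies $\E\psi(A,\hat B)\le\E\psi(A,B)+\psi_{\max}(2e_1+e_2)$.
\end{lemma}

\begin{proof}
If $V_1,\dots,V_M$ are i.i.d. with law $P_V$, then
\begin{equation}\label{eq:soft}
\E\, d_{TV}\Big(\frac1M\sum_zP_{A|V}(\cdot|V_z),\,P_A\Big)\le e_1 .
\end{equation}
To see this, split $P_{A|V}(a|v)$ according to whether $\imath(a;v)>\log M-\gamma$. The part where this holds contributes at most the first term of $e_1$. The average of the other part has variance at most $2^{-\gamma}P_A(a)^2$ at each $a$, so it contributes at most $2^{-\gamma/2}$.

Draw an i.i.d. codebook $v(z,u)$, $z\in[M]$, $u\in[N]$, from $P_V$. In the \emph{ideal} law, $(Z,U)$ is uniform, and the source and the output are drawn independently from $P_{A|V}$ and $P_{B|V}$ given $v(Z,U)$. The code uses the ideal conditional law of $Z$ given $(A,U)$ as its encoder, and $P_{B|V}(\cdot|v(Z,U))$ as its decoder.

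The total variation distance $\alpha$ between the actual and ideal laws equals the distance between their $(A,U)$ marginals. Let $\beta$ be the distance from the ideal output law to $P_B$. After a correction, the expected cost exceeds the ideal one by at most $\psi_{\max}(2\alpha+\beta)$. Averaged over codebooks, the ideal cost is $\E\psi(A,B)$, while \eqref{eq:soft} and its analogue for $B$ give $\E\alpha\le e_1$ and $\E\beta\le e_2$. Some codebook does at least as well as the average.
\end{proof}

Write $\xi_n\lesssim a$ if $\Pr(\xi_n>n(a+\eta))\to0$ for every $\eta>0$. By Markov's inequality, this holds if $\E2^{\xi_n}\le2^{na}$. Suppose that $S^n\mk V_n\mk\hat S^n$ satisfies \eqref{eq:DP} for all large $n$, with $D+o(1)$ allowed in place of $D$. Lemma \ref{lem:code}, with $\log M=\lceil n(R+2\eta)\rceil$, $\log N=\lceil nR_c\rceil$, $\gamma=n\eta$ and then $\eta\downarrow0$, gives
\begin{equation}\label{eq:star}
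\imath(S^n;V_n)\lesssim R,\quad \imath(\hat S^n;V_n)\lesssim R+R_c
\quad\Longrightarrow\quad (R,R_c,D,P)\in\cF .
\end{equation}
No property of $d_n$ is used, since neither the blocklength nor the output law changes.

The second lemma is a standard change of measure.

\begin{lemma}\label{lem:dp}
Let $(A,U,A',B',B)$ have law $P_AP_UP_{A'|AU}P_{B'|A'}P_{B|B'U}$, with all variables finite except possibly $U$. For every law $Q$ on the alphabet of $B'$ and every $\gamma>0$,
\[
\Pr\Big(\imath(A;B)>\log\frac{P_{B'|A'}(B'|A')}{Q(B')}+\gamma\Big)\le2^{-\gamma}.
\]
\end{lemma}

\begin{proof}
Apply Markov's inequality, using
\[
\E\frac{P_{A|B}(A|B)\,Q(B')}{P_A(A)\,P_{B'|A'}(B'|A')}
\le\E\sum_{a,a',b',b}P(a|b)P(a'|a,U)Q(b')P(b|b',U)\le1.\qedhere
\]
\end{proof}

The third lemma takes the place of time sharing.

\begin{lemma}\label{lem:shrink}
For every $\epsilon\in(0,1)$ there is $\theta\in(0,1)$, depending only on $\epsilon$ and $P_S$, such that $(R,R_c,D,P)\in\cF$ implies $(R',R_c+R-R',D+\epsilon\dm,P)\in\cF$ for all $R'\in[\theta R,R]$.
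\end{lemma}

\begin{proof}
On functions on the support of $P_S$, let $\mathsf Tf=(1-\epsilon)f+\epsilon\,\E f$. We need $p\in(1,2)$ such that
\begin{equation}\label{eq:hyper}
\|\mathsf T^{\otimes n}f\|_2\le\|f\|_p\qquad\text{for all $n$ and all $f\ge0$},
\end{equation}
with norms taken under $P_S^n$. This is an instance of \cite{ag}, and it can be checked directly. Let $\lambda$ be the least positive mass of $P_S$. For $n=1$ and $\E f=1$ we have $f\le1/\lambda$, so Taylor's theorem gives
\[
\|f\|_p^2\ge\E f^p\ge1+\tfrac12p(p-1)\lambda^{2-p}\,{\rm Var}f .
\]
For $p$ close to $2$, the right side is at least $1+(1-\epsilon)^2{\rm Var}f=\|\mathsf Tf\|_2^2$. The inequality tensorizes by Minkowski's inequality. Put $\theta=2(p-1)/p$.

Since $\cF$ is closed, it suffices to treat an achievable quadruple. Let $(\tilde S^n,U,Z,\hat S^n)$ be the variables of a code that achieves it, where $\tilde S^n$ is the input, and put $V=(Z,U)$. Obtain $S^n$ from $\tilde S^n$ by resampling each symbol from $P_S$, independently with probability $\epsilon$. Then $S^n\sim P_S^n$, $S^n\mk V\mk\hat S^n$, and $\E\delta_n(S^n,\hat S^n)\le D+\epsilon\dm$.

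For $v=(z,u)$, the function $f_v=P_{\tilde S^n|V=v}/P_S^n$ has mean $1$ and is at most $1/P(z|u)$. Hence $\|f_v\|_p^2\le P(z|u)^{-\theta}$. Resampling is reversible, so $P_{S^n|V=v}/P_S^n=\mathsf T^{\otimes n}f_v$. By \eqref{eq:hyper} and concavity,
\[
\E2^{\imath(S^n;V)}=\sum_vP(v)\|\mathsf T^{\otimes n}f_v\|_2^2
\le\frac1N\sum_{u,z}P(z|u)^{1-\theta}\le M^\theta .
\]
Also $\E2^{\imath(\hat S^n;V)}\le\E[1/P_V(V)]\le MN$. The claim follows from \eqref{eq:star}.
\end{proof}

We shall also use a fact about types. Let $\mathcal T$ be the set of types of length $m$ on $\mathcal X$, so that $\log|\mathcal T|=O(\log n)$. Let $T$ be the type of $X^m$, let $tW$ be the output law for input law $t$, and put $Q_m=|\mathcal T|^{-1}\sum_t(tW)^m$. Given an input sequence of type $t$, consider the sum over positions of a single-letter information density of variables generated memorylessly from that input, the density being computed under input law $t$. Its mean is $m$ times the corresponding mutual information, and its variance is at most $m$ times the second moment of the density. That moment is bounded in terms of the alphabet sizes alone, because $\imath(a;b)=\log P(a,b)-\log P(a)-\log P(b)$ and $x\log^2x$ is bounded on $[0,1]$. Chebyshev's inequality therefore applies uniformly over inputs. We call this \emph{type concentration}.

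\subsection{Proof of Theorem \ref{thm:sep}}

\begin{proof}
\emph{Part 1.} Take a source code of rate $R<\kappa C$. Send $Z$ with a channel code of maximal error probability $\epsilon_n\to0$, and correct the output to the law it has without errors. The perception value is unchanged, and the distortion grows by at most $2\epsilon_n\dm$. Taking closures, $(R,R_c,D,P)\in\cF$ with $R<\kappa C$ implies $(D,P)\in\cJ(R_c)$.

Now let $(D,P)\in\cJ'(R_c)$. If $C>0$, Lemma \ref{lem:shrink} gives $(D+\epsilon\dm,P)\in\cJ(R_c+\kappa C-R')$ for all $R'<\kappa C$ close to $\kappa C$. Let $R'\uparrow\kappa C$ and then $\epsilon\downarrow0$. If $C=0$, note that a source code of rate $R$ has $\frac1n\sum_tI(S_t;\hat S_t)\le R$. By Pinsker's inequality, drawing the output from the same law independently of the source adds at most $\dm\sqrt R$ to the distortion. Let $R\downarrow0$.

\emph{Part 2.} It remains to show $\cJ\subseteq\cJ'(R_c)$. For a joint code with unrestricted $U$, apply Lemma \ref{lem:dp} to $(S^n,U,X^m,Y^m,\hat S^n)$ with $Q=Q_m$. With probability tending to one,
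\[
\imath(S^n;\hat S^n)\le\sum_{i=1}^m\log\frac{W(Y_i|X_i)}{(TW)(Y_i)}+\log|\mathcal T|+\sqrt n .
\]
Type concentration gives $\imath(S^n;\hat S^n)\lesssim\kappa C$. Moreover, $\E2^{\imath(\hat S^n;\hat S^n)}\le|\cS|^n\le2^{n(\kappa C+R_c)}$. Apply \eqref{eq:star} with $V_n=\hat S^n$.

\emph{Part 3.} By part 2, $\cJ=\cJ'(\log|\cS|)\subseteq\cJ'_v$. Conversely, fix a variable-length code of blocklength $\ell$ that achieves $(R,D,P)$. It has $I(S^\ell;\hat S^\ell)\le H(Z|U)\le\ell R$. For each $n$, take $\lfloor n/\ell\rfloor$ independent copies of $(S^\ell,\hat S^\ell)$, and set $\hat S_t=S_t$ in the remaining positions. The distortion is at most $D+o(1)$, and sub-decomposability gives $d_n\le nP$. The law of large numbers gives $\imath(S^n;\hat S^n)\lesssim R$. By \eqref{eq:star} with $V_n=\hat S^n$, we get $(R,\log|\cS|,D,P)\in\cF$. Taking closures yields $\cJ'_v\subseteq\cJ'(\log|\cS|)$.
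\end{proof}

\subsection{Proof of Theorem \ref{thm:cost}: Sufficiency}

\begin{proof}
Assume \eqref{eq:cond} and put $r=R/\kappa$, so that $\Phi(r)<\infty$. Since $\cF$ is closed, and \eqref{eq:cond} is preserved when $R_c$ and $R'_c$ increase equally, it suffices to treat an achievable triple $(R_c,D,P)$. Fix joint codes that achieve it.

For each $t\in\mathcal T$, choose a chain $X\mk V\mk Y$ attaining $\phi_t(r)$, with $V$ on a fixed finite alphabet. Write $F_t=P_{V|X}$ and $G_t=P_{Y|V}$. Their composition equals $W$ on the support of $t$. Without changing the law of $(S^n,U,X^m,Y^m,\hat S^n)$, we may therefore generate the channel output in two stages: independently for each $i$, draw $V_i\sim F_T(\cdot|X_i)$ and then $Y_i\sim G_T(\cdot|V_i)$.

Put $\bar V=(U,T,V^m)$, so that $S^n\mk\bar V\mk\hat S^n$. By type concentration,
\[
\Lambda_1\triangleq\sum_{i=1}^m\log\frac{F_T(V_i|X_i)}{(TF_T)(V_i)}\lesssim\kappa r,\qquad
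\Lambda_2\triangleq\sum_{i=1}^m\log\frac{G_T(Y_i|V_i)}{(TW)(Y_i)}\lesssim\kappa\Phi(r).
\]
Apply Lemma \ref{lem:dp} with $A=S^n$, $A'=X^m$, $B'=(T,V^m)$, $B=\bar V$ and $Q(t,v^m)=|\mathcal T|^{-1}(tF_t)^m(v^m)$. With probability tending to one,
\[
\imath(S^n;\bar V)\le\Lambda_1+\log|\mathcal T|+\sqrt n .
\]
Apply the lemma again, this time with its side variable constant, $A=A'=\bar V$, $B'=(U,Y^m)$, $B=\hat S^n$ and $Q(u,y^m)=N^{-1}Q_m(y^m)$. With probability tending to one,
\[
\imath(\hat S^n;\bar V)\le\Lambda_2+\log N+\log|\mathcal T|+\sqrt n .
\]
Hence $\imath(S^n;\bar V)\lesssim R$ and $\imath(\hat S^n;\bar V)\lesssim R_c+\kappa\Phi(r)\le R+R_c'$. By \eqref{eq:star}, $(R,R_c',D,P)\in\cF$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cost}: Necessity}

\begin{proof}
Suppose that \eqref{eq:cond} fails. By the definition of $\Phi$ and lower semicontinuity, there are $P_X$ and $\kappa_1\in(0,\kappa)$ with $R+R_c'<R_c+\kappa_1\phi_{P_X}(R/\kappa_1)$. Choose an integer $L$ so large that $q=\kappa_1/L$ is less than $1$ and satisfies
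\begin{align}
h(q)+3q&<(\kappa-\kappa_1)C,\label{eq:q1}\\
R+R_c'+q\log(1+R/q)&<R_c+\kappa_1\phi_{P_X}(R/\kappa_1).\label{eq:q2}
\end{align}

\emph{Step 1: a target coupling.} Let $j=\lfloor R_c/q\rfloor$. Take the following three objects to be mutually independent:
\begin{itemize}
\item a flag $E\sim{\rm Bernoulli}(q)$;
\item a pair $(X^L,Y^L)$ of $L$ independent samples from $P_XW$;
\item a uniformly random subset $A_0\subset[2^{j+1}]$ of size $2^j$, together with a uniformly random element $B_0$ of $A_0$.
\end{itemize}
Set $A=(A_0,X^L)$ and $B=(B_0,Y^L)$ if $E=1$, and $A=B=*$ otherwise. Let $\pi$ be the law of $(A,B)$, with marginals $\mu$ and $\nu$.

Let $\mathcal C(a,b)$ be the set of couplings of $\mu$ and $\nu$ that admit a chain $A\mk V\mk B$ with $I(A;V)\le a$ and $I(B;V)\le b$. We claim that
\begin{equation}\label{eq:notin}
\pi\notin\mathcal C(R,R+R_c').
\end{equation}
Suppose that a suitable $V$ exists, and let the subscript $1$ denote conditioning on $E=1$. The flag is a function of $A$ and also of $B$. So the Markov chain survives the conditioning, and $I(A;V)\ge qI_1(A;V)$ and $I(B;V)\ge qI_1(B;V)$. Let $J$ be independent and uniform on $[L]$, and put $V'=(V,J)$. Given $E=1$, the components of $A$ are independent, and so are those of $B$. Since $qL=\kappa_1$,
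\begin{align}
R&\ge qI_1(A_0;V)+\kappa_1I_1(X_J;V'),\label{eq:a}\\
R+R_c'&\ge qI_1(B_0;V)+\kappa_1I_1(Y_J;V').\label{eq:b}
\end{align}
Given $E=1$, we have $X_J\mk V'\mk Y_J$ and $(X_J,Y_J)\sim P_XW$. Thus \eqref{eq:a} implies $I_1(Y_J;V')\ge\phi_{P_X}(R/\kappa_1)$.

Let $w(v)$ be the size of the support of $B_0$ given $V=v$ and $E=1$. Under this conditioning, $A_0$ and $B_0$ are independent and $B_0\in A_0$, so $A_0$ contains the whole support. Unconditionally, $A_0$ contains a given set of $w$ points with probability at most $2^{-w}$. The conditional law of $A_0$ therefore has divergence at least $w(v)$ from its prior, and $\E_1w(V)\le I_1(A_0;V)\le R/q$. By Jensen's inequality, $H_1(B_0|V)\le\log(1+R/q)$. As $qH(B_0)=q(j+1)\ge R_c$, we obtain
\[
qI_1(B_0;V)\ge R_c-q\log(1+R/q).
\]
Inserting the two lower bounds into \eqref{eq:b} contradicts \eqref{eq:q2}. This proves \eqref{eq:notin}.

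\emph{Step 2: the source model.} The set $\mathcal C(a,b)$ contains the product coupling. It is convex, because the marginals are fixed and a time-sharing variable can be included in $V$. By the support lemma, the alphabet of $V$ can be fixed. Hence $\mathcal C(a,b)$ is compact, and \eqref{eq:notin} implies $\pi\notin\mathcal C^*\triangleq\mathcal C(R+\eta,R+R_c'+2\eta)$ for some $\eta>0$. A separating hyperplane, shifted and scaled, gives a function $\psi$ with values in $[0,1]$ and a number $g>0$ such that
\begin{equation}\label{eq:gap}
\E_{\pi'}\psi\ge\E_\pi\psi+g\qquad\text{for all }\pi'\in\mathcal C^* .
\end{equation}
Choose an integer $K\ge2$ with $(R+\eta+1)/\log K\le g/4$. Let $P_S=\mu\otimes\nu\otimes{\rm Unif}[K]$. For $s=(a,b,\omega)$ and $\hat s=(\hat a,\hat b,\hat\omega)$, define
\[
\delta(s,\hat s)=\mathbf 1\{s\ne\hat s\}\,\big(1+\psi(a,\hat b)\big),\qquad D=1+\E_\pi\psi .
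\]
Below, $A_t$ is the first component of $S_t$, and $\hat B_t$ is the second component of $\hat S_t$.

\emph{Step 3: source codes do not reach $(D,0)$.} Consider a source code with rates $(R+\eta,R_c'+\eta)$ and output law exactly $P_S^n$. As in the converse of \cite{saldi}, let $J$ now be independent and uniform on $[n]$, and put $V=(Z,U,J)$. Then $S_J\mk V\mk\hat S_J$. Both sequences are i.i.d., so
\[
I(S_J;V)\le\tfrac1nI(S^n;Z|U)\le R+\eta,\qquad
I(\hat S_J;V)\le\tfrac1nH(Z,U)\le R+R_c'+2\eta .
\]
The law of $(A_J,\hat B_J)$ thus lies in $\mathcal C^*$. Fano's inequality for the third components gives $\Pr(S_J=\hat S_J)\le(R+\eta+1)/\log K\le g/4$. By \eqref{eq:gap}, the distortion is at least
\begin{equation}\label{eq:lower}
1+\E\psi(A_J,\hat B_J)-2\Pr(S_J=\hat S_J)\ge D+g/2 .
\end{equation}

Suppose that $(R,R_c',D,0)\in\cF$ for a faithful measure. Then some code with rates $(R+\eta,R_c'+\eta)$ has distortion at most $D+g/8$, and its output can be coupled with $P_S^n$ so as to differ in at most $ng/8$ positions on average. Applying this coupling at the decoder gives output law $P_S^n$ and distortion at most $D+3g/8$, contradicting \eqref{eq:lower}.

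\emph{Step 4: joint codes reach $(D,0)$.} It suffices to produce $\hat B^n$ with law exactly $\nu^n$ and
\begin{equation}\label{eq:goal}
\frac1n\sum_t\E\psi(A_t,\hat B_t)\le\E_\pi\psi+o(1).
\end{equation}
The decoder then draws the other two components privately. This gives output law $P_S^n$ and distortion at most $D+o(1)$.

Let $E_t=\mathbf 1\{A_t\ne*\}$, call position $t$ active if $E_t=1$, and put $k=\lfloor qn\rfloor$. The encoder lists the first $k$ active symbols, padding with private independent samples if there are fewer. The list $(A_{0,i},X^L_i)_{i\le k}$ is i.i.d. and independent of $E^n$. The transmission has three parts.
\begin{itemize}
\item The blocks $X_i^L$ are sent uncoded in $kL\le\kappa_1n$ channel uses, with outputs $Y_i^L$.
\item The subsets $A_0^k$ are encoded by Lemma \ref{lem:code}, applied to $k$ independent copies of $(A_0,B_0)$ with $V=B_0^k$, $M=2^{2k}$, $N=2^{jk}$ and $\gamma=k$. The cost is the average over the list of $\psi_0(a,b)=\E\psi((a,X^L),(b,Y^L))$. The two information densities equal $k$ and $(j+1)k$, so $e_1=e_2=2^{-k/2}$. Call the output $\hat B_0^k$.
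\item The flags $E^n$ are described with at most $n(h(q)+q)$ bits, with vanishing error probability.
\end{itemize}
The last two parts total at most $n(h(q)+3q)$ bits. By \eqref{eq:q1}, they can be sent over the remaining channel uses with vanishing error probability. The common randomness is $jk\le nR_c$ bits, and there is none if $R_c=0$. The decoder puts $*$ in the inactive positions and $(\hat B_{0,i},Y_i^L)$ in the $i$th active position. It fills any active positions beyond the $k$th with private independent copies of $(B_0,Y^L)$.

Consider first a decoder that is handed the flags and the message without error. The pair $(A_0^k,\hat B_0^k)$, the collection $(X_i^L,Y_i^L)_{i\le k}$ and the flags are mutually independent, and $\hat B_0^k$ is exactly uniform. Hence $\hat B^n\sim\nu^n$. The sum $\sum_t\psi(A_t,\hat B_t)$ differs from
\[
(n-k)\psi(*,*)+\sum_{i\le k}\psi\big((A_{0,i},X_i^L),(\hat B_{0,i},Y_i^L)\big)
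\]
by at most $|\sum_tE_t-k|$, which has mean $O(\sqrt n)$. By Lemma \ref{lem:code}, the displayed quantity has mean at most $n\E_\pi\psi+o(n)$. So \eqref{eq:goal} holds for this decoder. The actual decoder agrees with it with probability $1-o(1)$, and a correction restores the law $\nu^n$ at cost $o(1)$. Therefore $(D,0)\in\cJ(R_c)$, and $(D,0)\in\hat\cJ$ if $R_c=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weak}}

\begin{proof}
Every joint code has $\sum_tI(S_t;\hat S_t)\le I(S^n;Y^m|U)\le mC$. Averaging the per-position triples gives $\cJ_w\subseteq\cJ_w^*$. In view of Theorem \ref{thm:sep}, it remains to show $\cJ_w^*\subseteq\cJ'_w(0)\cap\hat\cJ_w$.

Let $(R,D,P)$ be a finite convex combination of points of $\mathcal Q$. Assign their test channels to the $n$ positions in the corresponding proportions. The resulting product law has $\imath(S^n;\hat S^n)\lesssim R$ and meets the constraints $D$ and $P$ up to $o(1)$. Use the code in the proof of Lemma \ref{lem:code} with $V=\hat S^n$, $N=1$, $\log M=\lceil n(R+2\eta)\rceil$ and $\gamma=n\eta$, but correct each coordinate separately to its target marginal. The ideal law of a coordinate is the empirical law of $M$ independent samples from that marginal, so its expected total variation error is at most $\sqrt{|\cS|/M}$. Some codebook therefore has exact marginals and excess distortion at most $\dm(2e_1+\sqrt{|\cS|/M})=o(1)$. Hence $\cJ_w^*\subseteq\cJ'_w(0)$.

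These codes use no common randomness, and the channel coding step in the proof of Theorem \ref{thm:sep} adds none. Thus $(D,P)\in\hat\cJ_w$ if $R<\kappa C$. For $C>0$, the boundary is reached by mixing with $(0,\dm,0)\in\mathcal Q$. For $C=0$, it is reached by the argument with Pinsker's inequality in the same proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For finite-alphabet memoryless systems with fixed-length source codes, separation is optimal under every perception measure when the common randomness rate is at least $\log|\cS|-\kappa C$. At any finite rate, and over any channel of positive capacity, the largest advantage of joint coding is worth exactly $\Gamma$ bits of common randomness per channel use. This is a worst case over source models, and the converse uses large alphabets and a distortion measure adapted to the channel. Determining $\cJ(R_c)$ for a given source model remains open in general.

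\appendices
\section{Proof of Proposition \ref{prop:var}}

\begin{proof}
Let $\cS=\{0,1,0',1'\}$, with $P_S$ uniform on $\{0,1\}$. Put $\delta(0,0')=\delta(1,1')=0$ and $\delta=1$ elsewhere. Let $Q_n^*$ be the equal mixture of the uniform laws on $\{0,1\}^n$ and $\{0',1'\}^n$. The measure
\[
d_n(P,Q)=n\min\{d_{TV}(P,Q),\,d_{TV}(Q_n^*,Q)\}
\]
is Lipschitz. Let a shared fair coin choose between two modes. In one, $S^n$ is sent and its primed copy is output. In the other, nothing is sent and a fresh sample from $P_S^n$ is output. Then $H(Z|U)=n/2$ and the output law is $Q_n^*$, so $(1/2,0)\in\cJ'_v$.

Now take fixed-length codes of rate $1/2+\epsilon$ and perception level $\epsilon<0.03$. With probability at least $1/2-\epsilon$, the output has no primed symbol, and then $\delta_n=1$. A union bound over messages gives $\Pr(\delta_n\le0.1)\le M2^{n(h(0.1)-1)}\to0$, since $h(0.1)<0.47$. The distortion is thus at least $0.55-\epsilon-o(1)$. Hence $(1/2,0)\notin\cJ'(\log|\cS|)=\cJ$.
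\end{proof}

\section{Proof of Proposition \ref{prop:gamma}}

\begin{proof}
Call $V$ feasible if $X\mk V\mk Y$ and $I(X;V)\le C$. For feasible $V$,
\begin{equation}\label{eq:slack}
\E\,D_{KL}(P_{X|V}\|P_{X|Y})=I(X;V|Y)=I(X;V)-I(X;Y)\le C-I(X;Y).
\end{equation}

\emph{Parts 1 and 2.} The choice $V=Y$ gives $\phi_{P_X}(C)\le H(Y)$, and hence the upper bound. Let $P_X$ achieve capacity. By \eqref{eq:slack}, the posterior $\Pi=P_{X|Y}(\cdot|Y)$ is a function of every feasible $V$, as well as of $Y$. Since $I(X;\Pi)=C$, we get $I(V;Y)\ge H(\Pi)=C+H(\Pi|X)$. Thus $\Gamma\ge H(\Pi|X)\ge0$. For the symmetric and erasure channels, $\Pi$ determines $Y$ and both bounds equal $h(p)$.

If $\Gamma=0$, then $\Pi$ is also a function of $X$. Choose one input of positive probability for each of its $\ell$ values. These inputs have disjoint output supports, so $\log\ell\le C=H(\Pi)\le\log\ell$.

\emph{Part 3.} With $P_X(1)=a$, we have $I(X;Y)=h(a/2)-a$. The unique maximizer is $a=2/5$, where the argument above gives $\phi_{P_X}(C)=h(1/5)$. Take $a=2/5+t$ with small $t>0$. The right side of \eqref{eq:slack} is $O(t^2)$, while the two posteriors $P_{X|Y=0}$ and $P_{X|Y=1}$ stay a fixed distance apart. Guess $Y$ from $V$ by choosing the posterior nearest to $P_{X|V}$. By the inequalities of Pinsker and Markov, the error probability is $O(t^2)$. Fano's inequality then gives $H(Y|V)=O(t^2\log(1/t))$, uniformly over feasible $V$. Since $H(Y)=h(1/5)+t+O(t^2)$, it follows that $\Phi(C)>h(1/5)$.

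Now restrict to inputs with $\phi_{P_X}(C)>\frac12(\Phi(C)+h(1/5))$. Because $\phi_{P_X}(C)\le H(Y)$, these stay away from $a=2/5$. So they satisfy $C-I(X;Y)\ge2\sigma$ for a fixed $\sigma\in(0,1)$. Let $V$ be feasible, and recall that $I(X,Y;V)=I(V;Y)+I(X;V|Y)$.

If $I(X;V|Y)\ge\sigma$, then $I(X,Y;V)\ge\phi_{P_X}(C)+\sigma$. Otherwise $I(X;V)\le C-\sigma$. Since $H(X)\le1$, the auxiliary variable stays feasible when it is replaced by $X$ with probability $\sigma$, with the choice recorded. This gives $\phi_{P_X}(C)\le(1-\sigma)I(V;Y)+\sigma C$, and so $I(X,Y;V)-C\ge(\phi_{P_X}(C)-C)/(1-\sigma)$. Taking the supremum over these inputs yields
\[
\Gamma_{\rm sim}\ge\min\{\Gamma+\sigma,\ \Gamma/(1-\sigma)\}>\Gamma .\qedhere
\]
\end{proof}

\end{document}
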